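\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}
\newenvironment{pf}[1][Proof]{\par\noindent{\bf #1:} }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cS}{\mathcal S}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{ReLU networks approximate analytic functions\\ of one variable at a geometric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that every function that is analytic on a compact interval can be approximated uniformly with accuracy $\e$ by a ReLU network with $O(\log(1/\e))$ nodes and edges. This improves the standard bound $O(\log^2(1/\e))$ and is optimal for every non-affine function. A Carl type inequality gives a converse: among the classes defined by a rate of polynomial approximation, only the analytic ones are approximated at a geometric rate.

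\smallskip
\noindent{\bf AMS subject classification:} 41A25, 41A46, 68T07

\noindent{\bf Key words:} neural networks, analytic functions, exponential convergence
\end{abstract}

\section{Introduction}

Analytic functions are the usual test for a method of approximation that is said to converge exponentially, and deep neural networks are often described as such a method. In this paper, we determine how fast ReLU networks approximate analytic functions of one variable as the size of the network grows.

We work with feed-forward networks on arbitrary directed acyclic graphs, as in \cite{Y}, so that an edge may skip layers. The size of a network is the total number of its nodes and edges. We denote by $\Sigma_n(w)$ the outputs of the networks of size at most $n$ with parameters bounded by $w$, and by $E(f,\Sigma_n(w))$ the error of best uniform approximation on $[0,1]$. We show that for every non-affine $f$ that is analytic on $[0,1]$ and every $\delta>0$ there is a $c>0$ such that
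\begin{equation}\label{main}
4^{-n}\lesssim E(f,\Sigma_n(\infty))\le E(f,\Sigma_n(n^\delta))\lesssim 2^{-cn},
\end{equation}
see Corollary \ref{rate} and Proposition \ref{pieces}. The networks behind the upper bound have parameters that depend on $f$ in an affine way. As a special case, a polynomial of degree $p$ that is bounded by $1$ is approximated with accuracy $\e$ by a network of size $O(p+\log(1/\e))$, see Corollary \ref{poly}. We also prove that a class defined by the decay of the errors of polynomial approximation is approximated by networks at a geometric rate if and only if this decay is itself geometric, see Corollary \ref{inverse}.

The lower bound in (\ref{main}) comes from the well known count of linear pieces, see \cite{T,LS,Y}. The new part is the upper bound. Geometric rates are known for particular functions, such as $x^2$ and the fixed polynomials built from it \cite{Y,LS}, or functions of Takagi type \cite{DDFHP}. For polynomials of growing degree $p$, the bounds in \cite{LS,OS} contain the product $p\log(1/\e)$, since each multiplication is emulated separately. An analytic function calls for $p\asymp\log(1/\e)$, and this leads to the size $O(\log^2(1/\e))$, or the rate $2^{-c\sqrt n}$. This is the univariate case of the results of E and Wang \cite{EW} and of Opschoor, Schwab and Zech \cite{OSZ}, which hold for more restricted architectures than ours. Estimates in which width and depth vary separately are given in \cite{LSW}. For classes of finite smoothness the optimal rates are known, see \cite{S,N}. To our knowledge, the correct order for analytic functions on an interval has been open since \cite{LS,Y}.

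Our construction rests on the fact that a ReLU network can multiply many real numbers by the same integer for essentially the price of one multiplication, see Theorem \ref{mass}. A network therefore has two ways to use a block $z$ of binary digits of its input. It can multiply {\it many} numbers by a polynomial in $z$, at a cost proportional to the degree. It can also multiply {\it one} number by an exponential $e^{-\mu z}$, at a cost independent of $\mu$. We expand in the functions $z^ae^{-\mu z}$ and move the exponentials to the two ends of the network, where there are few numbers to multiply. As a result, the matrix that holds the coefficients of $f$ has to act on many vectors, and an identity of Sch\"onhage \cite{Sch} allows us to do this within a constant factor of the cost for one vector.

The material is arranged as follows. In \S\ref{prelim} we fix the notation and describe the basic circuits, and in \S\ref{many} we treat operations on many arguments. Exponential sums are evaluated in \S\ref{sums}. The upper bounds are derived in \S\ref{upper} and the lower bounds in \S\ref{lower}. Concluding remarks are made in \S\ref{con}, and the proofs of the auxiliary lemmas are collected in \S\ref{app}.

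\section{Preliminaries}\label{prelim}

We write $A\lesssim A'$ or $A=O(A')$ if $A\le CA'$ with a constant $C$ that does not depend on the size or the accuracy. In \S\S\ref{prelim}--\ref{sums} these constants are absolute unless stated otherwise. Logarithms are to the base $2$, and $t_+:=\max\{t,0\}$. For $f\in C[0,1]$ and $\cK,\Sigma\subset C[0,1]$, we set
$$
E(f,\Sigma):=\inf_{\phi\in\Sigma}\|f-\phi\|_{C[0,1]},\qquad E(\cK,\Sigma):=\sup_{f\in\cK}E(f,\Sigma).
$$
The space of polynomials of degree less than $p$ is $\Pi_p$, with $\Pi_0:=\{0\}$, and $U_p$ is its unit ball in $C[0,1]$. If $D\subset\mathbb C$ is an open set that contains $[0,1]$, then $\cK(D)$ consists of the functions that are holomorphic and bounded by $1$ in $D$ and real on $[0,1]$.

\subsection{ReLU networks}

A {\it network} is a finite directed acyclic graph with designated input and output nodes. Each edge $u\to v$ has a weight $w_{uv}$, and each node $v$ other than an input has a bias $b_v$. The value of $v$ is $b_v+\sum_uw_{uv}u$ if $v$ is a {\it linear node}, and the positive part of this number if $v$ is a {\it ReLU node}. The {\it size} is the number of nodes plus the number of edges.

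For $n\ge2$ and $1\le w\le\infty$, the set $\Sigma_n(w)$ consists of the functions on $[0,1]$ computed by networks of size at most $n$ with one input and one linear output node, in which all other nodes are ReLU nodes and all weights and biases have absolute value at most $w$. We use additional linear nodes freely in our constructions. They can be removed by means of $t=t_+-(-t)_+$, which increases the size at most four times and preserves the bound on the parameters.

To keep track of large parameters, we put $\Gamma(v):=1$ for the inputs and
$$
\Gamma(v):=\max\Big\{1,\ |b_v|,\ \max_{u\to v}\max\{1,|w_{uv}|\}\,\Gamma(u)\Big\}
$$
for the other nodes. We call $\max_v\Gamma(v)$ the {\it gain} of the network, and define
$$
\text{cost}:=\text{size}+\log(\text{gain}).
$$
Suppose that several networks are joined so that the inputs of each are nodes of the preceding ones or global inputs. Then the gain of the result is at most the product of the gains, and hence its cost is at most the sum of the costs. The three lemmas of this section are proved in the Appendix.

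\begin{lemma}\label{normalize}
A function on $[0,1]$ that is computed by a network of cost $S$ belongs to $\Sigma_n(1)$ for some $n=O(S)$.
\end{lemma}

The next lemma is a form of the bit extraction technique of \cite{BMM}.

\begin{lemma}\label{digits}
For each $\ell\ge1$ there is a network of cost $O(\ell)$ that returns the first $\ell$ binary digits of every $t\in[0,1)$ with $\dist(t,2^{-\ell}\Z)\ge2^{-\ell-3}$. In particular, the digits of an integer $0\le Z<2^\ell$ can be computed at cost $O(\ell)$.
\end{lemma}

\subsection{Switched circuits}

A {\it linear circuit} is a network with only linear nodes and zero biases. A {\it switched circuit}, controlled by $\xi\in\{0,1\}^\ell$, has two parts. The first is a network, the {\it controller}, that maps each $\xi$ to a vector of zeros and ones. The second is a linear circuit, possibly with parallel edges, in which some edges are {\it switches}: the weight of a switch is multiplied by a prescribed output of the controller. The cost is the sum of the costs of the two parts. For each $\xi$, a switched circuit computes a linear map $L(\xi)$.

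\begin{lemma}\label{switch}
Let $L(\xi)$ be computed by a switched circuit of cost $S$. Then:
\begin{itemize}
\item[\rm(i)] the entries of $L(\xi)$ are bounded by $2^S$;
\item[\rm(ii)] the transpose $L(\xi)^T$ is computed by a switched circuit of cost $O(S)$;
\item[\rm(iii)] for $M\ge1$, there is a network of cost $O(S+\log M)$ that maps $(\xi,y)$ to $L(\xi)y$ whenever $\xi\in\{0,1\}^\ell$ and $\|y\|_\infty\le M$.
\end{itemize}
\end{lemma}

We will use three basic circuits.
\begin{itemize}
\item[(a)] If $Z=\sum_{h<\ell}\xi_h2^h$, then $y\mapsto Zy$, $y\in\R$, has cost $O(\ell)$. It consists of $\ell$ parallel switches.
\item[(b)] If $z=\sum_{h\in I}\xi_h2^{-h}$ and $\mu\ge0$, then $y\mapsto e^{-\mu z}y$, $y\in\R$, has cost $O(|I|+1)$. It is the composition of the maps $y\mapsto y+\xi_h(e^{-\mu2^{-h}}-1)y$, $h\in I$.
\item[(c)] Consider a map between spaces of dimension $O(k)$ that either is diagonal, or multiplies a polynomial by a fixed polynomial and keeps some of the coefficients. If the fixed numbers involved are bounded by $2^H$, $H\ge0$, then the map has a linear circuit of cost $O(k\log(2k)+H)$. Indeed, in the usual circuit built from fast Fourier transforms, with real and imaginary parts kept separately, only the layer of pointwise multiplications needs weights larger than $1$.
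\end{itemize}

\section{Many operations for the price of one}\label{many}

\subsection{Multiplication by an integer}

Applying the circuit (a) to each of $m$ numbers costs $O(m\ell)$. The next theorem replaces this product by a sum. Its proof uses evaluation and interpolation as in Toom's multiplication algorithm \cite{To}. The unwanted terms are confined to a separate family of monomials, in the spirit of interference alignment \cite{CJ}.

\begin{theorem}\label{mass}
There is a switched circuit of cost $O(\ell+m^{3/2}\log(2m))$, controlled by the digits of an integer $0\le Z<2^\ell$, that computes the map $y\mapsto Zy$ on $\R^m$.
\end{theorem}

\begin{pf}
Let $q:=\lceil m^{1/4}\rceil$, $u:=\lceil\ell/q^5\rceil$, and $\theta_i:=2^{uq^{i-1}}$, $i=1,\ldots,5$. We index the $q^5$ digits of $Z$ in base $2^u$ so that
$$
Z=G(\theta),\qquad G(t):=\sum_{\alpha\in\{0,\ldots,q-1\}^5}d_\alpha t^\alpha,\quad t\in\R^5,\qquad 0\le d_\alpha<2^u.
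$$
We extend $y$ by zeros to an array indexed by $\{0,\ldots,q-1\}^4$ and put
$$
Y(t):=\sum_\beta y_\beta\,(t_5-\theta_5)^{4q-|\beta|}\prod_{i=1}^4(t_i-\theta_i)^{\beta_i}.
$$
The polynomial $Y$ is homogeneous of degree $4q$ in $t-\theta$, and $G-Z$ vanishes at $\theta$. Therefore the homogeneous part of degree $4q$ in the Taylor expansion of $GY$ at $\theta$ is $ZY$. Its coefficients are the required numbers $Zy_\beta$.

The degree of $GY$ in each variable is less than $5q$, so $GY$ is determined by its values on the grid $\Omega:=\{0,\ldots,5q-1\}^5$. The circuit computes $Y(t)$ for $t\in\Omega$, multiplies each of these values by $G(t)$, and converts the products to Taylor coefficients at $\theta$.

The first and the last step are fixed linear maps, which we perform one variable at a time. Each takes five layers with $O(q^6)$ edges. The weights are powers of $t_i-\theta_i$, or Taylor coefficients at $\theta_i$ of Lagrange polynomials with integer nodes. They are bounded by $(1+\theta_5+5q)^{5q}$, and so these two steps cost $O(q^6+uq^5)$.

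For $t\in\Omega$, the number $G(t)$ is an integer between $0$ and $q^52^u(5q)^{5q}$, and thus has $O(u+q\log(2q))$ binary digits. The controller forms the $d_\alpha$ at cost $O(uq^5)$, evaluates $G$ on $\Omega$ one variable at a time at cost $O(q^6)$, and applies Lemma \ref{digits} to each value. The products are then formed by (a). The total cost is $O(uq^5+q^6\log(2q))$, and $uq^5\le\ell+q^5$.
\end{pf}

\begin{cor}\label{shift}
Let $\nu\ge2$ be a power of two and $z=2^{-\ell}Z$, where $0\le Z<2^\ell$ is an integer. The map that takes the coefficients of $s$ polynomials $q_1,\ldots,q_s\in\Pi_\nu$ to the coefficients of $q_1(\cdot+z),\ldots,q_s(\cdot+z)$ has a switched circuit, controlled by the digits of $Z$, of cost
$$
O\big(\nu\ell+(s\nu)^{3/2}\log^4(s\nu)\big).
$$
\end{cor}

\begin{pf}
We first observe that $m$ numbers can be multiplied by prescribed powers $z^a$, $0\le a<\nu$, which may differ from number to number, at cost
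\begin{equation}\label{powers}
O\big(\nu\ell+m^{3/2}\log(2m)\log\nu\big).
\end{equation}
Indeed, the controller obtains the digits of $Z^{2^{h+1}}$ from those of $Z^{2^h}$ at cost $O(2^h\ell)$, by (a), Lemma \ref{switch}(iii) and Lemma \ref{digits}. For each $h<\log\nu$, we use Theorem \ref{mass} to multiply by $z^{2^h}=2^{-\ell2^h}Z^{2^h}$ those numbers whose exponent contains $2^h$ in its binary expansion. Summation over $h$ gives (\ref{powers}).

Up to two diagonal maps, we may write each polynomial as $\sum_ay_at^a/a!$. The shifted polynomial then has the coefficients
$$
y_a+\sum_{a'>a}\frac{z^{a'-a}}{(a'-a)!}\,y_{a'}.
$$
For each pair $a<a'$, exactly one dyadic subinterval of $\{0,\ldots,\nu-1\}$ has $a$ in its left half and $a'$ in its right half. If $c$ is the first index of that right half, then $z^{a'-a}=z^{c-a}z^{a'-c}$. The contribution of the interval is thus obtained by multiplying each $y_{a'}$ by $z^{a'-c}$, applying a fixed convolution, and multiplying the result with index $a$ by $z^{c-a}$. We carry out the first step for all intervals and all $s$ polynomials together, using (\ref{powers}) with $m\le s\nu\log\nu$, and do the same for the third step. By (c), the convolutions and the remaining fixed maps cost $O(s\nu\log^2\nu)$.
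\end{pf}

\subsection{One matrix applied to many vectors}

Following Paterson and Stockmeyer \cite{PS}, we write a polynomial of degree less than $B$ as a bilinear form in two lists of about $\sqrt B$ powers. We need to apply the matrix of this form to many vectors. The next lemma is a variant of Coppersmith's method for rectangular matrices \cite{Co}. There is no logarithmic loss in it, because the matrix is fixed, we may choose its shape, and an approximate result is enough.

\begin{lemma}\label{matrix}
For every sufficiently large integer $B$ there are $m\le B^{0.51}$ and integers $\lambda_a,\lambda'_a\in[0,B^2]$, $1\le a\le m$, with the following properties.
\begin{itemize}
\item[\rm(i)] For any $c_0,\ldots,c_{B-1}\in[-1,1]$ there is an $m\times m$ matrix $A$ with entries in $[-1,1]$ such that
$$
\sum_{l<B}c_lX^l=\sum_{a,a'}A_{a'a}X^{\lambda_a+\lambda'_{a'}}.
$$
\item[\rm(ii)] Let $s\le B^{1/500}$ and $C_0\ge1$. There are a number $\kappa\in(0,1]$ with $\log(1/\kappa)=O(C_0B\log B)$ and a linear circuit of cost $O(B)$ on $(\R^m)^s$ whose matrix, divided by $\kappa$, differs from $I_s\otimes A$ by at most $2^{-C_0B}$ in each entry.
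\end{itemize}
The graph of the circuit and $\kappa$ do not depend on the $c_l$. The weights lie in $[-1,1]$, and each of them is either constant or linear in the $c_l$.
\end{lemma}

\begin{pf}
See the Appendix.
\end{pf}

\section{Exponential sums have linear cost}\label{sums}

Throughout this section, $B$ is a sufficiently large integer and
$$
x=\sum_{h=1}^B\xi_h2^{-h},\qquad \xi\in\{0,1\}^B.
$$
All switched circuits are controlled by $\xi$.

\subsection{Blocks of digits}

As in the bit-burst method \cite{CC}, we divide the digits of $x$ into blocks and use a polynomial degree adapted to each block. Let $K:=2000$ and
$$
k_i:=2^{Ki(i+1)/2},\qquad j_i:=\lceil B/k_i\rceil,\qquad i\ge0.
$$
We denote by $J$ the first index for which $k_J\ge B^{0.6}$. Then $J=O(\sqrt{\log B})$, and for large $B$ we have
\begin{equation}\label{ranges}
2^{KJ}\le B^{0.001},\qquad 4k_J\le B^{0.601},\qquad B^{0.39}\le j_J\le2B^{0.4},\qquad j_i\le 2B/k_i,\quad i\le J.
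\end{equation}
We write
$$
x=x_*+z_1+\ldots+z_J,\qquad x_*:=\sum_{h\le j_J}\xi_h2^{-h},\qquad z_i:=\sum_{j_i<h\le j_{i-1}}\xi_h2^{-h},
$$
and set $z:=(z_1,\ldots,z_J)$. Thus $z_1$ holds the least significant digits, and $t_i:=z_1+\ldots+z_i<2^{-j_i}$.

We call a set $M=M_1\times\ldots\times M_J$ {\it admissible} if each $M_i$ consists of $2^{(K+1)i}$ integers from $[0,B^2]$. We then define
\begin{equation}\label{nu}
\nu_i:=\frac{4k_i}{|M_i|}=2^{2-i}k_{i-1},\qquad\text{so that}\qquad \nu_i\,j_{i-1}\le 8\cdot2^{-i}B.
\end{equation}
Each $\nu_i$ is a power of two and is at least $2$.

\subsection{Separating the exponential factors}

The next lemma expresses many exponentials $e^{-\lambda x}$ through the numbers $e^{-\mu\cdot z}$, $\mu\in M$, with a matrix that is cheap to apply.

\begin{lemma}\label{factor}
Let $M$ be admissible, $m\le B^{0.51}$, $s\le B^{1/500}$, and $\lambda_1,\ldots,\lambda_m\in[0,B^2]$. There are matrices $L=L(\xi)\in\R^{M\times m}$ such that
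\begin{equation}\label{fac}
\Big|e^{-\lambda_ax}-\sum_{\mu\in M}e^{-\mu\cdot z}L_{\mu a}\Big|\le B\,2^{-2B},\qquad a=1,\ldots,m,
\end{equation}
and $I_s\otimes L(\xi)$ is computed by a switched circuit of cost $O(B)$.
\end{lemma}

\begin{pf}
Consider the translation invariant spaces
$$
V_i:=\Big\{\sum_{\mu\in M_i}e^{-\mu t}q_\mu(t):\ q_\mu\in\Pi_{\nu_i}\Big\},\qquad i=1,\ldots,J.
$$
The space $V_i$ is the kernel of $\omega_i(d/dt)$, where $\omega_i(\zeta):=\prod_{\mu\in M_i}(\zeta+\mu)^{\nu_i}$ has degree $4k_i$. Hence for every entire function $g$ there is a unique $\pi_ig\in V_i$ whose derivatives at $0$ of order less than $4k_i$ agree with those of $g$. If $\pi_ig=\sum_\mu e^{-\mu t}q_\mu(t)$, we put
$$
(T_{i,\mu}g)(t):=e^{-\mu t}q_\mu(t+z_i),\qquad\mu\in M_i,
$$
and note that
\begin{equation}\label{split}
(\pi_ig)(\cdot+z_i)=\sum_{\mu\in M_i}e^{-\mu z_i}\,T_{i,\mu}g.
\end{equation}
For $y\in\R^m$ and $\mu=(\mu_1,\ldots,\mu_J)\in M$, we define
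$$
(Ly)_\mu:=(T_{1,\mu_1}\cdots T_{J,\mu_J}g_y)(0),\qquad g_y(t):=\sum_{a=1}^my_ae^{-\lambda_a(x_*+t)}.
$$

\noindent\underline{\bf Step 1:} The accuracy.

Let $R:=B^4$ and $\|g\|_R:=\sup_{l\ge0}R^{-l}|g^{(l)}(0)|$. Taylor's formula gives $\|g(\cdot+t)\|_R\le e^{Rt}\|g\|_R$ for $t\ge0$. If we write $\omega_i(\zeta)=\zeta^{4k_i}+\sum_{l\ge1}\gamma_l\zeta^{4k_i-l}$, then
$$
\sum_{l\ge1}|\gamma_l|R^{-l}\le(1+B^{-2})^{4k_i}-1\le1.
$$
The derivatives of $\pi_ig$ at $0$ satisfy the linear recurrence with coefficients $\gamma_l$, and induction on their order gives $\|\pi_ig\|_R\le\|g\|_R$. By (\ref{ranges}) we have $R\le2^{j_i/2}$, and therefore, for $0\le t\le2^{-j_i}$,
\begin{equation}\label{local}
|g(t)-\pi_ig(t)|\le2\|g\|_R\sum_{l\ge4k_i}\frac{(Rt)^l}{l!}\le2\|g\|_R\,2^{-2j_ik_i}\le2\|g\|_R\,2^{-2B}.
\end{equation}

We now fix $a$, and set $h_{J+1}(t):=e^{-\lambda_a(x_*+t)}$ and $h_i:=(\pi_ih_{i+1})(\cdot+z_i)$. Then $\|h_i\|_R\le e^{Rt_J}\le e$ for all $i$. With $t_0:=0$, we have $h_i(t_{i-1})=(\pi_ih_{i+1})(t_i)$, and (\ref{local}) yields
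$$
|h_{i+1}(t_i)-h_i(t_{i-1})|\le2e\,2^{-2B},\qquad i=1,\ldots,J.
$$
Here $h_{J+1}(t_J)=e^{-\lambda_ax}$, while $h_1(0)$ is the sum in (\ref{fac}) because of (\ref{split}). Since $2eJ\le B$, we obtain (\ref{fac}).

\medskip
\noindent\underline{\bf Step 2:} The cost.

We process all $s$ input vectors together. First, we multiply each $y_a$ by $e^{-\lambda_ax_*}$ using (b), which costs $O(smj_J)=O(B^{0.92})$. By Lemma \ref{fixed}(i) in the Appendix, the first $4k_J$ derivatives at $0$ of the functions $g_y$ are then obtained at cost $O(sk_J\log^2B)=O(B)$.

Next, for $i=J,\ldots,1$, we compute all functions $T_{i,\mu_i}\cdots T_{J,\mu_J}g_y$. Each has the form $e^{-\mu_it}q(t)$ and is stored through the coefficients of $q\in\Pi_{\nu_i}$. Since $|M_h|=2^hk_h/k_{h-1}$ and $\prod_{h\le J}2^h=k_J^{1/K}$, the number $s_i$ of these functions satisfies
$$
s_i=s\prod_{h=i}^J|M_h|\le\frac{s\,k_J^{1+1/K}}{k_{i-1}},\qquad\text{and so}\qquad s_i\nu_i\le4s_ik_i\le B^{0.61}
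$$
by (\ref{ranges}). The polynomials $q_\mu$ in the definition of $T_{i,\mu}$ are given by fixed linear maps. By Lemma \ref{fixed}(ii),(iii), each of them costs $O(k_i\log B)$. We then shift all $s_i$ polynomials by $z_i$ with a single application of Corollary \ref{shift}, where $\ell=j_{i-1}$. In view of (\ref{nu}), the cost at level $i$ is
$$
O\big(s_ik_i\log B+\nu_ij_{i-1}+(s_i\nu_i)^{3/2}\log^4B\big)=O\big(2^{-i}B+B^{0.92}\big).
$$
The sum over $i\le J$ is $O(B)$. The outputs are the constant terms of the polynomials at level $1$.
\end{pf}

\subsection{Evaluation of exponential sums}

\begin{theorem}\label{expsum}
Let $P(x)=\sum_{l<B}c_le^{-lx}$ with $|c_l|\le1$. There are a number $\kappa\in(0,1]$ with $\log(1/\kappa)=O(B\log B)$ and a switched circuit of cost $O(B)$ that maps the input $1$ to a number $\kappa F(\xi)$, where
$$
|F(\xi)-P(x)|\le2^{-B},\qquad \xi\in\{0,1\}^B.
$$
The $c_l$ enter only through weights that are linear in them and lie in $[-1,1]$.
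\end{theorem}

\begin{pf}
We use the following boxes in $\Z^J$:
$$
\cA:=\prod_{i=1}^J[0,2^{(K-1)i}),\qquad \cR:=\prod_{i=1}^J[0,4^i),\qquad \cT:=\prod_{i=1}^J[0,2\cdot2^{(K-1)i}).
$$
Then $\cA+\cR\subset\cT$, and $s:=|\cR|^2=k_J^{4/K}\le B^{1/500}$. All sides of these boxes are shorter than $B$. Thus the elements of
$$
M:=\cA+B\cR,\qquad M':=\cR+B\cA
$$
have unique representations of the indicated form, and both sets are admissible.

Let $\lambda_a,\lambda'_a$ and $A$ be given by Lemma \ref{matrix}. Let $L$ and $L'$ be given by Lemma \ref{factor} for $M,(\lambda_a)$ and for $M',(\lambda'_a)$, respectively, and put $Q:=L'AL^T$. Lemma \ref{matrix}(i) with $X=e^{-x}$ and (\ref{fac}) show that
$$
F_0:=\sum_{\mu\in M}\sum_{\mu'\in M'}e^{-(\mu+\mu')\cdot z}Q_{\mu'\mu}
\qquad\text{satisfies}\qquad |F_0-P(x)|\le3m^2B\,2^{-2B}\le2^{-B-1}.
$$
If $\mu=\alpha+B\rho'$ and $\mu'=\rho+B\alpha'$, then $\mu+\mu'=(\alpha+\rho)+B(\alpha'+\rho')$. Consequently,
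\begin{equation}\label{regroup}
F_0=\sum_{\rho,\rho'\in\cR}\ \sum_{\alpha'\in\cA}e^{-B(\alpha'+\rho')\cdot z}\sum_{\alpha\in\cA}Q_{\rho+B\alpha',\,\alpha+B\rho'}\;e^{-(\alpha+\rho)\cdot z}.
\end{equation}
The exponentials on both sides of $Q$ are now indexed by $\cT$, which is much smaller than $M$. We evaluate (\ref{regroup}) from right to left.

\medskip
\noindent\underline{\bf Step 1:} From the input $1$ we compute $e^{-\tau\cdot z}$ for all $\tau\in\cT$. We use a tree, whose level $i$ produces the numbers $e^{-\tau_1z_1-\ldots-\tau_iz_i}$ from those of level $i-1$ by (b). Its cost is at most a constant times
$$
\sum_{i=1}^Jj_{i-1}\prod_{h=1}^i\big(2\cdot2^{(K-1)h}\big)\le2B\sum_{i=1}^\infty2^{(K+1)i-i(i+1)/2}=O(B).
$$

\noindent\underline{\bf Step 2:} For each of the $s$ pairs $(\rho,\rho')$, we form the vector in $\R^M$ that has the entry $e^{-(\alpha+\rho)\cdot z}$ in position $\alpha+B\rho'$, $\alpha\in\cA$, and zeros elsewhere. This costs $O(s|M|)=O(B^{0.61})$.

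\medskip
\noindent\underline{\bf Step 3:} We apply $I_s\otimes L^T$, $I_s\otimes A$ and $I_s\otimes L'$, in this order. The first and the last map have cost $O(B)$ by Lemma \ref{factor} and Lemma \ref{switch}(ii). The middle one is treated below.

\medskip
\noindent\underline{\bf Step 4:} For each $(\rho,\rho')$ and $\alpha'\in\cA$, we add the entry $\rho+B\alpha'$ of the corresponding vector to a node labelled $\alpha'+\rho'\in\cT$. We then form the sum of these nodes with coefficients $e^{-B\tau\cdot z}$, $\tau\in\cT$. This is the transpose of a tree as in Step 1, so the cost is again $O(B)$, and the result is $F_0$.

\medskip
We have written $F_0=v^T(I_s\otimes A)u$ with vectors $u=u(\xi)$ and $v=v(\xi)$ of length $sm\le B$. By Lemma \ref{switch}(i), their entries are bounded by $2^{C_1B}$ with an absolute constant $C_1$. We now use, in place of $I_s\otimes A$, the circuit from Lemma \ref{matrix}(ii) with $C_0:=2C_1+2$. The output becomes $\kappa F$, where $|F-F_0|\le B^22^{-2B}\le2^{-B-1}$, and the total cost is $O(B)$.
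\end{pf}

\section{Upper bounds for neural network approximation}\label{upper}

\subsection{Analytic functions}

We can now prove our main result.

\begin{theorem}\label{analytic}
Let $D\subset\mathbb C$ be an open set that contains $[0,1]$. There is an integer $C=C(D)$ with the following property. For every integer $b\ge2$ there is a number $\Lambda\in[1,b^{Cb}]$ such that each $f\in\cK(D)$ satisfies
$$
\|f-\Lambda\phi_f\|_{C[0,1]}\le2^{-b}\qquad\text{for some}\quad\phi_f\in\Sigma_{Cb}(1).
$$
The graph of the network for $\phi_f$ does not depend on $f$, and its parameters are affine functions of $f$.
\end{theorem}

\begin{pf}
The function $X\mapsto f(-\ln X)$ is holomorphic and bounded by $1$ in a neighborhood of $[1/e,1]$ that depends only on $D$. By Bernstein's theorem, see \cite[Theorem 8.2]{Tr}, the partial sums of its Chebyshev series on $[1/e,1]$ converge geometrically, with constants depending only on $D$. Thus a partial sum of degree $O(b)$ has error at most $2^{-b-1}$. This polynomial is linear in $f$ and is bounded by $2$ on $[1/e,1]$. It is therefore bounded by $2^{O(b)}$ on the unit circle, and so are its coefficients. We conclude that there are integers $C_1,C_2$, depending only on $D$, such that for $B:=C_2b$
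$$
\|f-2^{C_1b}P\|_{C[0,1]}\le2^{-b-1},\qquad P(x)=\sum_{l<B}c_le^{-lx},\qquad|c_l|\le1.
$$
We increase $C_2$ so that Theorem \ref{expsum} applies and $2^{C_1b}\cdot2B^22^{-B}\le2^{-b-1}$ for all $b\ge2$.

To deal with the points where digit extraction fails, we use the median device of \cite{LSYZ}. For $x\in[0,1]$, consider
$$
x_r:=(1-2^{-B})x+\frac r3\,2^{-B}\in[0,1),\qquad r=0,1,2.
$$
Each $x_r$ is within $2^{-B}$ of $x$, and at most one of them is at distance less than $2^{-B-3}$ from $2^{-B}\Z$. To each $x_r$ we apply the network from Lemma \ref{digits} with $\ell=B$, followed by the network that Lemma \ref{switch}(iii) provides for the circuit of Theorem \ref{expsum}. Since $|P'|\le B^2/2$ on $[0,1]$, at least two of the three outputs are within $2\kappa B^22^{-B}$ of $\kappa P(x)$. The same is then true for their median, which is computed from them by a fixed network.

The whole network has cost $O(B)$. By Lemma \ref{normalize}, its output $\phi_f$ belongs to $\Sigma_{Cb}(1)$, and the estimate holds with $\Lambda:=2^{C_1b}/\kappa$. The weights that depend on $f$ are linear in $f$ and bounded by $1$. Hence the numbers $\Gamma(v)$, which determine the rescaling in the proof of Lemma \ref{normalize}, do not depend on $f$. This proves the last statement.
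\end{pf}

\begin{cor}\label{rate}
For every $\delta>0$ there is a $c=c(D,\delta)>0$ such that
$$
E(\cK(D),\Sigma_n(n^\delta))\lesssim2^{-cn},\qquad E(\cK(D),\Sigma_n(1))\lesssim2^{-cn/\log n},\qquad n\ge2.
$$
\end{cor}

\begin{pf}
The factor $\Lambda$ is produced by a chain of $\lceil Cb/\delta\rceil$ edges with weights at most $b^\delta$, or by $O(b\log b)$ doublings with weights at most $1$. For large $n$, we take $b\asymp n$ in the first case and $b\asymp n/\log n$ in the second. For the remaining $n$ we use the zero function.
\end{pf}

\subsection{Polynomials}

\begin{cor}\label{poly}
For every $\delta>0$, $p\ge1$ and $0<\e<1$, we have $E(U_p,\Sigma_n(n^\delta))\le\e$ as soon as
$$
n\ge C(\delta)\big(p+\log(1/\e)\big).
$$
\end{cor}

\begin{pf}
The elements of $U_p$ are bounded by $2^{O(p)}$ on the disc $D=\{|\zeta|<2\}$. We apply Corollary \ref{rate} with this $D$ and accuracy $\e2^{-O(p)}$, and restore the scale with $O(p)$ doublings.
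\end{pf}

\section{Lower bounds and an inverse theorem}\label{lower}

In this section the parameters of the networks are unrestricted.

\subsection{Individual functions}

For completeness, we include the standard argument \cite{T,LS,Y} for the left inequality in (\ref{main}).

\begin{prop}\label{pieces}
If $f\in C^2[0,1]$ is not affine, then $E(f,\Sigma_n(\infty))\ge c(f)\,4^{-n}$ with $c(f)>0$.
\end{prop}

\begin{pf}
Let $|f''|\ge a>0$ on an interval $I$. Each ReLU node divides an interval on which all preceding nodes are affine into at most two parts. Thus every $\phi\in\Sigma_n(\infty)$ is affine on some $[x-h,x+h]\subset I$ with $2h=|I|2^{-n}$. The second difference of $f-\phi$ at $x$ with step $h$ is at least $ah^2$ in absolute value, and so $\|f-\phi\|_{C[0,1]}\ge ah^2/4$.
\end{pf}

\subsection{Classes of functions}

Petrova and Wojtaszczyk \cite{PW} bound the error of network approximation of a compact set from below by comparing the entropy of the set with that of the networks. For constant width, depth $n$ and bounded parameters, they show that the rate $2^{-cn}$ forces the entropy numbers to decay like $2^{-c'\sqrt n}$. We make the same comparison for $U_p$. Since our parameters are unbounded, we count the networks by sign patterns, as in \cite{GJ}, in place of their Lipschitz estimate. We use the following form of Warren's theorem \cite{W}, see \cite{GJ}: $s\ge n$ real polynomials of degree at most $\Delta$ in $n$ variables have at most $(8e\Delta s/n)^n$ different sign vectors in $\{-,0,+\}^s$.

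\begin{prop}\label{carl}
There is an absolute constant $C$ such that
$$
E(U_p,\Sigma_n(\infty))\ge\frac1{4p^2}\,2^{-Cn^2/p},\qquad p\ge2n.
$$
\end{prop}

\begin{pf}
Let $x_1,\ldots,x_p$ be the Chebyshev points of $[0,1]$, whose Lebesgue constant is at most $p$. For an integer $k\ge1$, each of the $(k+1)^p$ vectors with entries in $\{i/(pk):0\le i\le k\}$ is then the vector of values at these points of an element of $U_p$. Suppose that $E(U_p,\Sigma_n(\infty))<1/(2pk)$. Then the numbers
\begin{equation}\label{signs}
\phi(x_j)-\frac{i+1/2}{pk},\qquad 1\le j\le p,\quad 0\le i<k,
\end{equation}
have at least $(k+1)^p$ sign vectors as $\phi$ runs over $\Sigma_n(\infty)$.

There are $2^{O(n\log n)}$ graphs of size at most $n$. Let us fix one. For each $x_j$ and each of the at most $2^n$ choices of active ReLU nodes, the arguments of the nodes and the output are polynomials of degree at most $n$ in at most $n$ parameters. Hence the signs of at most $p2^n(n+k)$ such polynomials determine, node by node, which nodes are active, and then the signs in (\ref{signs}). Warren's theorem gives
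$$
(k+1)^p\le2^{C_1n^2}\big(p(k+1)\big)^n
$$
with an absolute constant $C_1$. Since $n\le p/2$, this implies $k+1\le p\,2^{2C_1n^2/p}$. The supposition is therefore false for $k:=\lceil p\,2^{2C_1n^2/p}\rceil$, which proves the claim with $C=2C_1$.
\end{pf}

For a non-increasing sequence $\eta=(\eta_p)_{p\ge0}$ of positive numbers, let
$$
\cK_\eta:=\{f\in C[0,1]:\ E(f,\Pi_p)\le\eta_p\ \text{ for all }p\ge0\}.
$$

\begin{cor}\label{inverse}
For any $\delta>0$, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $\eta_p\lesssim2^{-cp}$ for some $c>0$;
\item[\rm(ii)] $E(\cK_\eta,\Sigma_n(n^\delta))\lesssim2^{-cn}$ for some $c>0$;
\item[\rm(iii)] $E(\cK_\eta,\Sigma_n(\infty))\lesssim2^{-cn}$ for some $c>0$.
\end{itemize}
\end{cor}

\begin{pf}
The best approximation from $\Pi_p$ to $f\in\cK_\eta$ is bounded by $2\eta_0$, so (i) implies (ii) by Corollary \ref{poly} with $\e=2^{-p}$. Clearly, (ii) implies (iii). Assume (iii), and fix an integer $r\ge\max\{2,2C/c\}$, with $C$ from Proposition \ref{carl}. Since $\eta_pU_p\subset\cK_\eta$ and $\Sigma_n(\infty)$ is closed under scalar multiplication, that proposition with $p=rn$ gives
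$$
\eta_{rn}\le4(rn)^2\,2^{Cn/r}E(\cK_\eta,\Sigma_n(\infty))\lesssim n^22^{-cn/2}.
$$
Now (i) follows from the monotonicity of $\eta$.
\end{pf}

\section{Conclusion}\label{con}

We have shown that the smallest ReLU network that approximates a non-affine analytic function on an interval with accuracy $\e$ has size of order $\log(1/\e)$. Up to a constant factor, such a function is therefore no more expensive than $x^2$. The same size suffices for all polynomials in $U_p$ with $p=O(\log(1/\e))$, and Proposition \ref{carl} shows that this range of degrees cannot be enlarged.

The result concerns the order of approximation. The constants in our proof are very large, and we do not propose the construction as a numerical method. The networks use edges that skip layers and their width grows, so the theorem makes no claim about strictly layered networks or networks of constant width. Their parameters are bounded by an arbitrarily small power of $\log(1/\e)$. For parameters bounded by $1$, our estimate of the size has the additional factor $\log\log(1/\e)$. It comes only from the number $\kappa$ in Lemma \ref{matrix}, and we do not know whether it is necessary.

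\section{Appendix}\label{app}

Here we prove the auxiliary statements used above.

\medskip
\begin{pf}[Proof of Lemma \ref{normalize}]
Since ReLU is positively homogeneous, we may replace the value of each node $v$ by $v/\Gamma(v)$. The new parameters $w_{uv}\Gamma(u)/\Gamma(v)$ and $b_v/\Gamma(v)$ lie in $[-1,1]$. The output is recovered by one multiplication by a number in $(0,1]$ and $\lceil S\rceil$ doublings, each of which adds two copies of a node. Finally, we remove the hidden linear nodes.
\end{pf}

\begin{pf}[Proof of Lemma \ref{digits}]
Let $H(t):=2t-4(t-1/2)_+$ be the hat function, let $\xi_1,\xi_2,\ldots$ be the digits of $t$, and put $\xi_0:=0$. For $1\le i\le\ell$ we have $H^{\circ(i-1)}(t)=2\dist(2^{i-2}t,\Z)$. This number exceeds $1/2$ exactly when $\xi_{i-1}\ne\xi_i$, and its distance from $1/2$ is at least $\dist(t,2^{-i}\Z)\ge2^{-\ell-3}$. Therefore
$$
\xi_i=\big|\xi_{i-1}-(u_i)_++(u_i-1)_+\big|,\qquad u_i:=2^{\ell+3}\big(H^{\circ(i-1)}(t)-1/2\big).
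$$
These formulas define a network of size $O(\ell)$. Only the nodes $u_i$ have parameters larger than $4$, and a path meets at most one of them, so the gain is $2^{O(\ell)}$. For an integer $Z$, we take $t=(Z+1/2)2^{-\ell}$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{switch}]
The value of a node of the linear part is a sum over the paths from the inputs to this node. A path is determined by its set of edges, and the product of its weights is bounded by the gain. Thus all values are bounded by $2^S\|y\|_\infty$, which gives (i). The same sum over paths gives (ii): we attach a new node to each output and reverse all edges of the linear part.

For (iii), let $M':=2^SM$. A switch that leaves a node $u$ and is governed by $\chi\in\{0,1\}$ is realized through
$$
\chi u=(u+M'\chi-M')_+-(-u+M'\chi-M')_+.
$$
The size grows by a constant factor. The number $M'$ occurs only as a bias and on edges that leave the controller, and no path returns to the controller. Hence the new gain is at most $M'$ times the product of the gains of the two parts.
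\end{pf}

\begin{pf}[Proof of Lemma \ref{matrix}]
Consider the trilinear form
$$
T(d,u,v):=\sum_{i,j=1}^3d_{ij}u_iv_j+d_0\sum_{i,j=1}^2u_{ij}v_{ij}
$$
in ten variables $d$, seven variables $u$ and seven variables $v$. We extend $(u_{ij})$ to a $3\times3$ array with zero third column and zero column sums, and $(v_{ij})$ to a $3\times3$ array with zero third row and zero row sums. Sch\"onhage's identity \cite{Sch}, which is checked by expanding in powers of $\e$, states that
\begin{equation}\label{sch}
\sum_{i,j=1}^3(d_0+\e^2d_{ij})(u_i+\e u_{ij})(v_j+\e v_{ij})-d_0\sum_{i=1}^3u_i\sum_{j=1}^3v_j=\e^2T_\e,
\end{equation}
where the coefficients of $T_\e-T$ are $O(\e)$ for $0<\e\le1$.

Let $N:=\lfloor(\log B)/40\rfloor$. The $N$-th tensor power of (\ref{sch}) reads
\begin{equation}\label{power}
\e^{2N}T_\e^{\otimes N}(d,u,v)=\sum_{r=1}^{10^N}\gamma_r(d)\varphi_r(u)\psi_r(v).
\end{equation}
Here $\varphi_r$ and $\psi_r$ are linear forms in $7^N$ variables with coefficients in $[-1,1]$, and $\gamma_r$ is a linear form with $|\gamma_r(d)|\le2^N\|d\|_\infty$. The coefficients of $T_\e^{\otimes N}-T^{\otimes N}$ are bounded by $\e2^{O(N)}$. The two summands of $T$ have no common variables, and therefore
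\begin{equation}\label{direct}
T^{\otimes N}=\sum_{S\subset\{1,\ldots,N\}}\ \sum_{\rho=1}^{4^{N-|S|}}\ \sum_{i,j=1}^{3^{|S|}}d_{S,i,j}\,u_{S,i,\rho}\,v_{S,j,\rho}.
\end{equation}
In other words, for each $S$ a matrix of order $3^{|S|}$ is applied to $4^{N-|S|}$ vectors.

Let $\cS$ be the family of sets with $N-|S|\ge N/20$. For these sets and large $B$, we have $4^{N-|S|}\ge2^{N/10}\ge B^{1/500}\ge s$. If $S$ is given the probability $9^{|S|}10^{-N}$, then $N-|S|$ has mean $N/10$ and variance $9N/100$. By Chebyshev's inequality,
$$
\sum_{S\in\cS}9^{|S|}\ge10^N/2,\qquad N\ge72.
$$
We put $h:=\lceil(2B/10^N)^{1/2}\rceil$ and take $A$ to be block diagonal, with one block of order $m_S:=h3^{|S|}$ for each $S\in\cS$. Then
$$
m=\sum_{S\in\cS}m_S\le h4^N\le3\sqrt B\,(4/\sqrt{10})^N\le B^{0.51},\qquad B\le\sum_{S\in\cS}m_S^2\le h^210^N\le8B.
$$
We order $\cS$ and let $o_S$ be the sum of $m_{S'}^2$ over the sets $S'$ that precede $S$. The columns of the block $S$ receive the exponents $\lambda=o_S,o_S+1,\ldots,o_S+m_S-1$, and its rows receive the exponents $\lambda'=0,m_S,\ldots,(m_S-1)m_S$. Every $l<B$ equals $\lambda_a+\lambda'_{a'}$ for exactly one position $(a',a)$ inside the blocks. We place $c_l$ there and zeros elsewhere. This proves (i).

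To prove (ii), we cut each block into $h\times h$ square submatrices of order $3^{|S|}$. For $1\le\alpha,\beta\le h$, let $d^{\beta\alpha}$ collect the submatrices in position $(\beta,\alpha)$ of all blocks, with $i$ in (\ref{direct}) as the column index. Let $u^\alpha$ collect the corresponding parts of the $s$ input vectors. All unused variables are set to zero. By (\ref{direct}), the outputs of $I_s\otimes A$ are among the coefficients of the linear forms $\sum_\alpha T^{\otimes N}(d^{\beta\alpha},u^\alpha,\cdot)$, $1\le\beta\le h$. Our circuit computes instead the corresponding coefficients of
$$
\sum_{r=1}^{10^N}\Big[\sum_{\alpha=1}^h2^{-N}\gamma_r(d^{\beta\alpha})\,\varphi_r(u^\alpha)\Big]\psi_r(\cdot),\qquad1\le\beta\le h.
$$
It has three layers. The first forms all $\varphi_r(u^\alpha)$ with at most $h70^N=O(B^{5/8})$ edges. The second forms the brackets with $h^210^N\le8B$ edges, and the third has again at most $h70^N$ edges. All weights lie in $[-1,1]$, and only those of the second layer depend on the $c_l$. By (\ref{power}), the matrix of this circuit, divided by $\kappa:=2^{-N}\e^{2N}$, differs from $I_s\otimes A$ by at most $\e2^{O(N)}$ in each entry. It remains to choose $\e:=2^{-(C_0+1)B}$.
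\end{pf}

The last lemma records the cost of the fixed maps in the proof of Lemma \ref{factor}. The algorithms are the classical ones of fast polynomial arithmetic, see \cite{BCS}, and we only need to check the size of their constants.

\begin{lemma}\label{fixed}
In the setting of Lemma {\rm\ref{factor}}, the following maps have linear circuits of the stated cost:
\begin{itemize}
\item[\rm(i)] from $y\in\R^m$ to the first $4k_J$ derivatives at $0$ of $\sum_ay_ae^{-\lambda_at}$, at cost $O(k_J\log^2B)$;
\item[\rm(ii)] from $q\in\Pi_{4k_i}$ to the first $4k_i$ derivatives at $0$ of $e^{-\mu t}q(t)$, for a fixed $\mu\in[0,B^2]$, at cost $O(k_i\log B)$;
\item[\rm(iii)] from the first $4k_i$ derivatives at $0$ of $g$ to the polynomial $q_\mu$ in $\pi_ig$, for a fixed $\mu\in M_i$, at cost $O(k_i\log B)$.
\end{itemize}
\end{lemma}

\begin{pf}
A map of type (c) in dimension $O(k)$, $k\le B$, whose constants are bounded by $B^{O(k)}$, costs $O(k\log B)$. The map in (ii) consists of one truncated product and one diagonal map of this kind.

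For the other two, we use the formal Laplace transform $\widehat g(\zeta):=\sum_{l\ge0}g^{(l)}(0)\zeta^{-l-1}$, which takes $e^{-\mu t}t^a/a!$ to $(\zeta+\mu)^{-a-1}$.

In (i), we need the expansion of $\sum_ay_a/(\zeta+\lambda_a)$ in powers of $1/\zeta$. We add the fractions in pairs along a balanced binary tree. The denominators are fixed, and one of degree $k$ has coefficients at most $(1+B^2)^k$. Thus each level of the tree costs $O(m\log B)$. We then multiply the numerator by the expansion of the reciprocal of the last denominator. Since $m\le k_J$, we need $O(k_J)$ coefficients of this expansion, and they are bounded by $B^{O(k_J)}$.

In (iii), we have $\widehat{\pi_ig}=W/\omega_i$, where $W\in\Pi_{4k_i}$ is the polynomial part of $\omega_i\widehat g$. It is obtained from the given derivatives by one product with $\omega_i$. If $q_\mu(t)=\sum_ay_at^a/a!$, then $y_a$ is the coefficient of $\zeta^{\nu_i-1-a}$ in the power series
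$$
W(\zeta-\mu)\prod_{\mu'\in M_i,\ \mu'\ne\mu}(\zeta+\mu'-\mu)^{-\nu_i}.
$$
The fixed shift of $W$ is a convolution with the numbers $(-\mu)^l/l!$, placed between two diagonal maps. Since $|\mu'-\mu|\ge1$, the series of the product is majorized by that of $(1-\zeta)^{-4k_i}$, so its first $\nu_i$ coefficients are at most $4^{4k_i}$. We have used a bounded number of maps of type (c) with constants $B^{O(k_i)}$, which completes the proof.
\end{pf}

\end{document}
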